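# Information Games against a Concealing Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Kai proved that a player obtains the full information on his opponent's grade if, for given strategies of both players, the Hellinger affinities of the whole history tend to zero. We determine when the player can force this against an opponent who adapts, randomizes and may act unobserved. The games are stationary and Markovian, with finitely many grades and actions, and a state affects the future only through one of finitely many modes. We give necessary and sufficient conditions, in terms of one-step affinities, for approaching the full information, for approaching it exponentially fast, and for obtaining it with a single strategy. Suppose the player has $r$ actions and there are $k+1$ modes. If the minimax missing information at time $t$ tends to zero, but not exponentially, then up to constant factors it lies between $t^{-k}$ and $t^{-1/D}(\log t)^3$, where $D=2^{(r-1)k+1}-2$. Both powers of $t$ are best possible. The results extend to a cooperative group facing colluding outsiders.

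## 1. Introduction.

In the information games of Kai [12], each player has a hidden grade of power, which restricts his actions and affects the states of the game. The others try to learn this grade from what they observe. Kai's main theorem, based on Rényi [16], says that a player obtains the full information if the Hellinger affinities between the laws of the history under different grades tend to zero. The strategies there are sequences of actions fixed in advance. Kai leaves open the use of strategies that react to the observations, and the time needed to get the information.

For fixed strategies the affinity condition is known to be necessary as well (see, for example, [8, Lemma 1]). But a player does not choose his opponent's strategy. An opponent who wishes to conceal his grade will imitate other grades, and will steer the game to states where nothing can be learned. We therefore ask in which games a player can *secure* the conclusion of Kai's theorem, and how soon.

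The closest earlier work has either a hidden grade or a strategic opponent. Without an opponent, Duan, Savas, Yan, Xu and Topcu [8] decide whether one policy identifies an unknown Markov decision process from a finite list. Reachability and parity objectives in that model are treated in [15], [18], [5] and by Chatterjee, Doyen, Raskin and Sankur [7], who decide whether success can be made arbitrarily likely. Without a hidden grade, de Alfaro, Henzinger and Kupferman [1] solve the corresponding reachability problems in games with simultaneous moves.

Some results allow both features. Brandão, Harrow, Lee and Peres [6] find error exponents for two hypotheses when an adversary selects the distributions from two fixed convex sets. Bertrand, Genest and Gimbert [4] decide reachability with probability exactly one in games with signals. Rosenberg and Vieille [17] and Li and Venel [13] prove that limit values exist in recursive games with a better informed player. These results give no test for whether the missing information can be made arbitrarily small. When the hidden variable may change during play, the analogous question is undecidable [9].

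We answer the question for stationary Markov games with finitely many grades, actions and modes. The states themselves may be continuous. Let $V_t$ be the least missing information at time $t$ that the player can guarantee. Theorem 1 shows that exactly one of the following holds, and tells which by a finite elimination procedure:

* $V_t$ stays bounded away from zero;
* $C^{-1}t^{-k}\le V_t\le Ct^{-1/D}(\log t)^3$, with $k$ and $D$ as in the abstract;
* $V_t\le Ce^{-t/C}$.

The exponents $k$ and $1/D$ do not depend on the number of grades, on the opponent's action sets or on the densities. Theorem 2 shows that neither can be improved.

Safe actions and the elimination of traps are ideas from [1], and the induction on sets of grades is used in [7], [8], [18]. The affinity of several distributions is due to Matusita [14]. The new step is a sharp comparison between the evidence gained by an action and the risk that it ends all learning (Lemmas 3 and 4).

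In section 2 we treat 2-person games. We define them at 2.1, prove the main theorem at 2.2, and show its sharpness at 2.3. At 2.4 we characterize the games in which one strategy gives the full information, and at 2.5 we show how to check the conditions. Section 3 treats $n$-person games.

## 2. 2-person information games.

### 2.1. Definitions and an essential lemma.

We take the side of P-1, fix his grade, and omit it from the notation. Throughout we assume the following.

**A1.** The grade $\theta$ of P-2 lies in $G=\{1,\dots,m\}$, $m\ge2$, and has law $p$ with all $p_j>0$. P-1 has a set $A$ of $r$ actions. In grade $j$, P-2 has a finite nonempty set $B_j$ of actions.

**A2.** The state space $S$ carries a $\sigma$-finite measure $\mu$. A measurable map $\kappa$ assigns to each state a *mode* in a set $M$ of $k+1$ elements. The game starts in a mode $c_0$.

**A3.** In mode $c$ the players choose $a\in A$ and $b\in B_\theta$ simultaneously. The next state $s$ has density $f_\theta(s\mid c,a,b)$ with respect to $\mu$, and the next mode is $\kappa(s)$.

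Both players see the history $\xi_t=(a_1,s_1,\dots,a_t,s_t)$. P-1 sees P-2's actions only as far as they are recorded in the states, so observed and hidden actions are both covered. A strategy $\delta$ of P-1 assigns measurably a mixed action to each history. A strategy $\sigma$ of P-2 assigns to each history a point $y=(y_j)$ of $Y=\prod_j\Delta(B_j)$, and grade $j$ uses the mixed action $y_j$. Private memory would not help P-2, since he can replace his choice by its conditional law given $\theta$ and the history.

For use in section 3, we let P-1 seek a *label* $\ell(\theta)$, where $\ell$ is a given map on $G$. In Kai's 2-person game $\ell$ is the identity. Put
$$H_t(\delta,\sigma)=H(\ell(\theta)\mid\xi_t),\qquad H_\infty=\lim_tH_t,\qquad V_t=\inf_\delta\sup_\sigma H_t(\delta,\sigma)\quad(t\le\infty).$$
The information obtained is $H(\ell(\theta))-H_t$, so the *full information* is obtained when $H_\infty=0$. Logarithms are natural. The letter $C$ denotes positive constants that depend only on the game.

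Let $|w|$ be the $\ell^1$-norm on $\mathbb R^m$, let $w\circ w'$ be the coordinatewise product, and let $1_K$ be the indicator vector of $K\subset G$. For $w\in\mathbb R_+^m$ put
$$h(w)=\sum_lW_l\log\frac{|w|}{W_l},\qquad W_l=\sum_{\ell(j)=l}w_j .$$
Given $c,a,y$, write $f(s)$ for the vector with coordinates $f_j(s)=\sum_by_j(b)f_j(s\mid c,a,b)$. Along a history put $w_0=p$ and $w_n=w_{n-1}\circ f(s_n)$, using the mode, the action and the point $y$ of period $n$. By Bayes' theorem,
$$H_t(\delta,\sigma)=\int h(w_t)\,d\nu_\delta,\qquad d\nu_\delta=\prod_{n\le t}\delta(a_n\mid\xi_{n-1})\,\mu(ds_n).\tag{1}$$
We use (1) also for other initial modes and arbitrary $w_0\in\mathbb R_+^m$. Since $\log(1+x)\le\sqrt x$,
$$h(w)\le\sum_{\ell(i)\ne\ell(j)}\sqrt{w_iw_j}.\tag{2}$$
Together, (1) and (2) give the sufficient condition of Rényi and Kai.

Define
$$P^{a,y}u(c,w)=\int u(\kappa(s),w\circ f(s))\,d\mu(s),\qquad Tu=\max_{y\in Y}\min_{a\in A}P^{a,y}u,$$
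and put $U_0(c,w)=h(w)$ and $U_{n+1}=TU_n$. For $0<\eta\le\frac12$ we always write $\Lambda=\log(m/\eta)$, so that $\Lambda>1$. The next lemma uses the standard method of vector payoffs for games with one informed player [2].

**Lemma 1.** *The functions $U_n$ are nonnegative, positively homogeneous and nondecreasing in $w$, and nonincreasing in $n$. They satisfy*
$$U_n(c,w')\le U_n(c,w)+2\eta|w|+\Lambda|w'-w|.\tag{3}$$
*Moreover $V_t=U_t(c_0,p)$ and $V_\infty=\lim_tV_t$, and P-2 has a strategy $\sigma$ with $H_\infty(\delta,\sigma)\ge V_\infty$ for all $\delta$.*

*Proof.* For every $c$ let $E_0(c)$ be the convex set of $e\in\mathbb R_+^m$ with $\sum_l\max_{\ell(j)=l}\exp(-e_j)\le1$. By Gibbs' inequality, $h(w)=\inf_{e\in E_0(c)}w\cdot e$. Let $E_{n+1}(c)$ consist of the vectors $e$ for which there are $x\in\Delta(A)$ and a finitely valued measurable map $e(a,s)\in E_n(\kappa(s))$ with
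$$\varphi_{j,b}:=\sum_ax_a\int e_j(a,s)f_j(s\mid c,a,b)\,d\mu\le e_j\qquad(j\in G,\ b\in B_j).$$
By induction these sets increase with $n$ and are convex, and the attainable arrays $\varphi$ form a convex set. (To mix two choices, mix the vectors $x$ and, for each $a$, average the two maps with the resulting conditional weights.) Put $\tilde U_n(c,w)=\inf_{e\in E_n(c)}w\cdot e$.

Each $E_n(c)$ is stable under the coordinatewise map $e_j\mapsto\min(e_j+2\eta,\Lambda)$. For $n=0$ this follows from $\exp(-2\eta)+\eta\le1$, and the induction step is Jensen's inequality. This gives (3) for $\tilde U_n$. The other listed properties of $\tilde U_n$ are clear.

By the minimax theorem,
$$\tilde U_{n+1}(c,w)=\inf_\varphi\max_y\sum_{j,b}w_jy_j(b)\varphi_{j,b}=\max_y\inf_\varphi\sum_{j,b}w_jy_j(b)\varphi_{j,b}.$$
The last infimum equals $\min_aP^{a,y}\tilde U_n(c,w)$. Indeed, we may choose $e(a,s)$ best among the first $N$ points of a dense sequence in $E_n(\kappa(s))$ and let $N\to\infty$. Hence $\tilde U_n=U_n$.

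Given $e\in E_t(c_0)$, let P-1 play the corresponding $x$, replace $e$ by $e(a,s)$, and continue. By (1) this guarantees $H_t\le p\cdot e$. Conversely, $P^{a,y}U_n(c,w)$ is continuous in $(w,y)$, so the maximum in $TU_n$ has a Borel selector. By using these selectors at the current mode and weight vector, P-2 guarantees $H_t\ge U_t(c_0,p)$.

Finally, by (3), $U_n$ converges uniformly on $|w|=1$ to a function $U=TU\le h$. A selector for $TU$ guarantees $H_t\ge U(c_0,p)$ for all $t$. Since $V_\infty\le V_t$ for all $t$, the lemma follows. ∎

### 2.2. Necessary and sufficient conditions under which the full information is approached.

A *position* is a pair $(c,K)$ with $c\in M$ and $K\subset G$. We think of $K$ as the set of grades still possible. The set $K$, and the position, are *settled* if $K$ carries at most one label. A *family* is a set $\mathcal F$ of positions that contains all settled positions and contains $(c,J)$ whenever it contains $(c,K)$ and $J\subset K$. For a family put
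$$M_K=\{c:(c,K)\in\mathcal F\},\qquad g(c,w)=\min\Big\{\sum_{j\notin J}w_j:(c,J)\in\mathcal F\Big\}.$$
At a position $(c,K)$, the *risk* of $a$ against $y$ is
$$R(a,y)=P^{a,y}g(c,1_K).$$
It is Lipschitz in $y$. We call $a$ *safe against $y$* if $R(a,y)=0$, that is, if
$$(\kappa(s),\{j\in K:f_j(s)>0\})\in\mathcal F\quad\text{for almost all }s.$$
Safety is preserved when the supports of the $y_j$ shrink. Let $\bar y\in Y$ consist of the uniform distributions. We call $a$ *safe* if it is safe against $\bar y$, and hence against every $y$.

For $Z\subset M$ define the one-step affinity
$$\lambda_Z(a,y)=\int_{\kappa(s)\in Z}\Gamma(f(s))\,d\mu,\qquad\Gamma(w)=\prod_{j\in K}w_j^{1/|K|}.$$
By the inequality of the means, $\lambda_Z\le1$. Equality holds exactly when the densities $f_j$, $j\in K$, coincide and vanish outside $\kappa^{-1}(Z)$, almost everywhere. This is a finite system of linear equations in $y$, because the densities span a finite dimensional space.

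**Definition.** Let $K$ be unsettled, $Z\subset M_K$ and $c\in Z$. A point $y$ is a *witness* for $Z$ at $(c,K)$

* *of type 1* if $\lambda_Z(a,y)=1$ for every $a$ that is safe against $y$;
* *of type 2* if $\lambda_Z(a,y)=1$ for every safe $a$.

The pair $(Z,K)$ is a *trap of type $i$* if $Z\neq\emptyset$ and every $c\in Z$ has a witness of type $i$.

The *elimination of type $i$* starts from the family of all positions. As long as the current family has a trap $(Z,K)$ of type $i$, it removes all $(c,K')$ with $c\in Z$ and $K'\supset K$. It ends with a family $\mathcal F_i$ that has no trap of type $i$. We fix any order of removals. Lemmas 2 and 4 will show that the result does not depend on it.

**Lemma 2.** *(a) If $(c,K)\notin\mathcal F_1$, then $\inf_tU_t(c,1_K)>0$.*

*(b) If $(c,K)\notin\mathcal F_2$, then $U_t(c,1_K)\ge C^{-1}t^{-k}$ for all $t\ge1$.*

*Proof.* We use induction along the elimination. Let $\mathcal F$ be the current family and $(Z,K)$ the trap to be removed. Put
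$$z_n=\min_{c\in Z}U_n(c,1_K),\qquad u_n=\min\{U_n(c',1_J):J\subset K,\ (c',J)\notin\mathcal F\}.$$
Then $z_0>0$. If the set defining $u_n$ is empty, all actions are safe, and the terms containing $u_n$ below are omitted.

Let $w$ be supported in $K$ with $g(c',w)>0$, and put $J=\{j:w_j\ge g(c',w)/m\}$. Then $\sum_{j\notin J}w_j<g(c',w)$, so $(c',J)\notin\mathcal F$. Thus $U_n(c',w)\ge u_n\,g(c',w)/m$, and therefore
$$P^{a,y}U_n(c,1_K)\ge u_nR(a,y)/m.\tag{4}$$
Also, by homogeneity,
$$\lambda_Z(a,y)=1\quad\text{implies}\quad P^{a,y}U_n(c,1_K)\ge z_n.\tag{5}$$

(a) Fix a witness $y$ at each $c\in Z$. Every action has either $\lambda_Z=1$ or positive risk. Hence $z_{n+1}\ge\min(z_n,u_n/C)$. By the induction hypothesis $\inf u_n>0$, so $\inf z_n>0$. Monotonicity extends this to all $K'\supset K$.

(b) Put $\omega(J)=|M\setminus M_J|$. This number is nondecreasing in $J$ and during the elimination. We show that at every stage, each removed position $(c',J)$ satisfies
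$$U_t(c',1_J)\ge C^{-1}t^{1-\omega(J)}\qquad(t\ge1).$$
By the induction hypothesis, $u_t\ge C^{-1}t^{1-\omega(K)}$. At $c\in Z$ take a witness $y$ and use $(1-\frac1{2t})y+\frac1{2t}\bar y$. By monotonicity and homogeneity we may apply (5) with $y$ to the safe actions and (4) with $\bar y$ to the others. For $n<t$ this gives
$$z_{n+1}\ge\min\Big\{\Big(1-\frac1{2t}\Big)z_n,\ \frac{u_t}{Ct}\Big\}.$$
Hence $z_t\ge\frac12\min\{z_0,u_t/(Ct)\}\ge C^{-1}t^{-\omega(K)}$. After the removal, $\omega(K')$ exceeds the old $\omega(K)$ for every $K'\supset K$, so the assertion persists. Finally, $\omega\le k+1$. ∎

The next lemma shows that, where there is no witness, some action gains more than it risks. Split $1-\lambda_Z=\rho+\pi$, where
$$\rho(a,y)=1-\int_S\Gamma(f)\,d\mu,\qquad\pi(a,y)=\int_{\kappa(s)\notin Z}\Gamma(f)\,d\mu.$$
Thus $\rho$ measures statistical evidence and $\pi$ measures escape from $Z$. Put $q=2^{r-1}$.

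We use Hoffman's theorem [11] in the following form. If $L$ is a linear map into a normed space and $Y'=\{y\in Y:Ly=0\}$ is nonempty, then there is a constant $C$ with $\operatorname{dist}(y,Y')\le C\|Ly\|$ for all $y\in Y$.

**Lemma 3.** *Suppose there is no witness of type 1 for $Z$ at $(c,K)$. Then there is $\varepsilon_0\in(0,1]$ such that, for all $\zeta,\gamma\in(0,1]$ and $y\in Y$,*
$$\max_a\Big\{\frac{\rho(a,y)}2+\gamma\,\pi(a,y)-\frac{R(a,y)}\zeta\Big\}\ge\varepsilon_0\,\zeta^{-2}(\zeta^2\gamma)^q.\tag{6}$$
*If there is no witness of type 2, the right side can be replaced by $\varepsilon_0\gamma^q$.*

*Proof.* We first order some of the actions. Put $Y_0=Y$. If the polytope $Y_{i-1}$ is nonempty, take a point $y^\circ$ in its relative interior. It is not a witness, so some action $a_i$ is safe against $y^\circ$ and has $\lambda_Z(a_i,y^\circ)<1$. Since $y^\circ$ has the largest supports in $Y_{i-1}$, the action $a_i$ is safe against all of $Y_{i-1}$. Put
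$$Y_i=\{y\in Y_{i-1}:\lambda_Z(a_i,y)=1\}.$$
The $a_i$ are distinct, so the construction stops with $Y_n=\emptyset$ for some $n\le r$.

Let $f^+$ and $f^-$ be the pointwise maximum and minimum of the $f_j$, $j\in K$. Replacing these two numbers by their geometric mean and applying the inequality of the means, we get
$$\sum_{j\in K}f_j\ge\big(\sqrt{f^+}-\sqrt{f^-}\big)^2+|K|\,\Gamma(f).$$
Integration and the Schwarz inequality give $\int(f^+-f^-)\,d\mu\le2m\sqrt\rho$. Consequently $\int_{\kappa(s)\notin Z}f_j\,d\mu\le\pi+2m\sqrt\rho$ for $j\in K$. So the linear equations expressing $\lambda_Z(a,y)=1$ are violated by at most $C(\sqrt\rho+\pi)$ in $L^1(\mu)$.

Fix $y$. Write $\rho_i,\pi_i,R_i$ for the values at $(a_i,y)$, and put $\Delta_i=\sum_{l\le i}(\sqrt{\rho_l}+\pi_l)$, with $\Delta_0=0$. There is a constant $C_1\ge1$, independent of $y$, such that
$$R_i\le C_1\Delta_{i-1}\quad(1\le i\le n),\qquad\Delta_n\ge1/C_1.\tag{7}$$
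The first inequality follows from Hoffman's theorem, since $R(a_i,\cdot)$ is Lipschitz and vanishes on $Y_{i-1}$. The second holds because $\Delta_n$ is continuous and positive on the compact set $Y$.

Put $\varepsilon=(6rC_1)^{-2}$ and define
$$X_n=\varepsilon\gamma,\qquad X_{i-1}=\varepsilon\zeta^2X_i^2\quad(2\le i\le n).$$
Then $X_1\le\dots\le X_n$, and $X_i\le\gamma^2$ for $i<n$. Suppose the left side of (6) is at most $X_1/2$. We claim that
$$\rho_i/2+\gamma\pi_i\le X_i\qquad(1\le i\le n).\tag{8}$$
For $i=1$ this holds because $R_1=0$. If it holds for all $l<i$, then for these $l$,
$$\sqrt{\rho_l}+\pi_l\le\sqrt{2X_l}+X_l/\gamma\le3\sqrt{X_{i-1}}=3\sqrt\varepsilon\,\zeta X_i.$$
By (7), $R_i/\zeta\le X_i/2$, and (8) follows for $i$.

Now (8) gives $\Delta_n\le r(\sqrt{2\varepsilon}+\varepsilon)\le1/(2C_1)$, contrary to (7). So the left side of (6) exceeds
$$\frac{X_1}2=\frac{(\varepsilon^2\zeta^2\gamma)^{2^{n-1}}}{2\varepsilon\zeta^2}\ge\frac{\varepsilon^{2q-1}}2\,\zeta^{-2}(\zeta^2\gamma)^q.$$

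If there is no witness of type 2, all the $a_i$ can be chosen safe. Then every $R_i$ vanishes, and we run the same argument with $\zeta=1$. ∎

Put
$$D=2q^k-2=2^{(r-1)k+1}-2.$$

**Lemma 4.** *Let $\mathcal F$ be a family with no trap of type 1. For all $(c,K)\in\mathcal F$ and $0<\eta\le\frac12$,*
$$U_n(c,1_K)\le C\eta\Lambda\qquad\text{whenever}\quad n\ge C\Lambda(\Lambda/\eta)^D.$$
*If $\mathcal F$ has no trap of type 2, the same holds with $0$ in place of $D$.*

*Proof.* We use induction on $|K|$. Settled positions have $U_n=0$, so let $K$ be unsettled with $M_K\ne\emptyset$. Put $\zeta=\eta/\Lambda$.

*Step 1: a recursion on the modes.* Let $z_n=0$ outside $M_K$. On $M_K$ put $z_0=1$ and
$$z_{n+1}(c)=\min\Big\{1,\ \max_y\min_a\Big[\frac{R(a,y)}\zeta+\int z_n(\kappa(s))\,\Gamma(f(s))\,d\mu\Big]\Big\}.$$
This sequence is nonincreasing. We show that $\max z_N\le\frac12$ for some $N\le C\zeta^{-D}$.

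Since there is no trap, we can list $M_K$ as $c_1,\dots,c_d$ so that $c_i$ has no witness for $Z_i=\{c_i,\dots,c_d\}$. Take one $\varepsilon_0$ for these $d$ applications of Lemma 3, and define
$$\gamma_0=\tfrac12,\qquad\zeta^2\gamma_i=\varepsilon_0(\zeta^2\gamma_{i-1})^q.$$
The $\gamma_i$ are nonincreasing, and $\gamma_d\ge C^{-1}\zeta^{2q^d-2}$.

Suppose $\bar z=\max z_n\ge\frac12$. We claim that $z_{n+i}(c_i)\le\bar z-\gamma_i$ for $i=1,\dots,d$. If this holds for the indices below $i$, then $z_{n+i-1}$ is at most $\bar z-\gamma_{i-1}$ outside $Z_i$ and at most $\bar z$ on $Z_i$. At $c_i$ we therefore have
$$\int z_{n+i-1}(\kappa(s))\,\Gamma(f)\,d\mu\le\bar z(1-\rho)-\gamma_{i-1}\pi\le\bar z-\rho/2-\gamma_{i-1}\pi,$$
and Lemma 3 proves the claim for $i$.

Thus the maximum falls by at least $\gamma_d$ in every $d$ periods until it is below $\frac12$. If $d\le k$, this gives $N\le C\zeta^{-D}$. If there is no trap of type 2, we list the modes accordingly and use the last part of Lemma 3 with $\gamma_i=\varepsilon_0\gamma_{i-1}^q$. This gives $N\le C$. The same applies when $d=k+1$, because then every action is safe and the two types of witness coincide.

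*Step 2: an initial bound.* By the induction hypothesis there is a time $n_0$ of the asserted order such that $U_{n_0}(c,1_J)\le C\eta\Lambda$ for all $(c,J)\in\mathcal F$ with $J\subsetneq K$. Let $w$ be supported in $K$ and let $n\ge n_0$. For such $(c,J)$, (3) gives
$$U_n(c,w)\le\beta_0|w|+\Lambda\sum_{j\notin J}w_j,\qquad\beta_0=C\eta\Lambda.$$
If $c\notin M_K$, we minimize over $J$. If $c\in M_K$, we let $J$ omit from $K$ one index with the smallest $w_j$. We obtain
$$U_n(c,w)\le\beta_0|w|+\Lambda\,g(c,w)\qquad(c\notin M_K),\tag{9}$$
$$U_n(c,w)\le\beta_0|w|+\Lambda\,\Gamma(w)\qquad(c\in M_K).\tag{10}$$

*Step 3: halving the coefficient of $\Gamma$.* Suppose that $n\ge n_0$, $\beta\ge\beta_0$, and $U_n(c,w)\le\beta|w|+\tau\Gamma(w)$ for all $c\in M_K$ and all $w$ supported in $K$. We claim that, for these $c$ and $w$ and all $i\ge0$,
$$U_{n+i}(c,w)\le(\beta+\eta)|w|+\tau z_i(c)\,\Gamma(w).\tag{11}$$
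This is clear for $i=0$. Assume it for $i$. If $\tau\Gamma(w)\le\eta|w|$ or $z_{i+1}(c)=1$, it holds for $i+1$ because $U_{n+i+1}\le U_n$. Otherwise $\Lambda|w|\le\tau\Gamma(w)/\zeta$. We have $\Gamma(w\circ f)=\Gamma(w)\Gamma(f)$ and $P^{a,y}g(c,w)\le|w|R(a,y)$. So (9) and (11) give
$$P^{a,y}U_{n+i}(c,w)\le(\beta+\eta)|w|+\tau\Gamma(w)\Big[\frac{R(a,y)}\zeta+\int z_i(\kappa(s))\,\Gamma(f)\,d\mu\Big].$$
Taking $\max_y\min_a$ proves (11) for $i+1$.

In $N$ periods we thus pass from $(\beta,\tau)$ to $(\beta+\eta,\tau/2)$. Start from (10) and repeat this $\lceil\log_2(1/\eta)\rceil\le2\Lambda$ times. Then $\beta\le C\eta\Lambda$ and $\tau\le\eta\Lambda$, at a time not later than $n_0+2\Lambda N$. Taking $w=1_K$ completes the induction. ∎

**Theorem 1.** *Assume A1–A3. Then $V_\infty=0$ if and only if $(c_0,G)\in\mathcal F_1$. More precisely, $\mathcal F_2\subset\mathcal F_1$ and the following hold.*

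*(i) If $(c_0,G)\notin\mathcal F_1$, then P-2 has a strategy $\sigma$ with $\inf_\delta H_\infty(\delta,\sigma)>0$.*

*(ii) If $(c_0,G)\in\mathcal F_1\setminus\mathcal F_2$, then $r\ge2$, $k\ge1$, and*
$$C^{-1}t^{-k}\le V_t\le C\,t^{-1/D}(\log t)^3\qquad(t\ge2).$$

*(iii) If $(c_0,G)\in\mathcal F_2$, then $V_t\le Ce^{-t/C}$.*

*Proof.* By Lemma 1, $V_t$ lies between $(\min_jp_j)U_t(c_0,1_G)$ and $U_t(c_0,1_G)$. Part (i) follows from Lemmas 1 and 2(a).

When Lemma 4 holds with exponent $0$, choosing $\Lambda$ proportional to $t$ gives exponential decay. This proves (iii) and, with Lemma 2(a), the inclusion $\mathcal F_2\subset\mathcal F_1$.

In (ii) the lower bound is Lemma 2(b). It excludes exponential decay, so $D\ne0$. Hence $r\ge2$, $k\ge1$ and $D\ge2$. For large $t$ take $\eta=t^{-1/D}(\log t)^2$. Then
$$\Lambda(\Lambda/\eta)^D=O\big(t(\log t)^{1-D}\big)=o(t),$$
and Lemma 4 gives the upper bound. ∎

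**Corollary.** *Under A1–A3, if $\liminf_tt^kV_t=0$, then $V_t$ tends to zero at least exponentially fast.*

**Remarks.** (a) P-1 need not know $\sigma$ in order to use the information. In the proof of Lemma 1 he ends with a vector of $E_0$ computed from the history alone. This vector yields a probability forecast of the label. The expected logarithmic loss of the forecast can be made at most $V_t+\varepsilon$, for any $\varepsilon>0$, against all $\sigma$ at once.

(b) Suppose P-1's grade is also random, independent of $\theta$ and hidden from P-2. Let it equal $i$ with probability $p'_i>0$, and let $V_t^{(i)}$ be the value when it is fixed at $i$. The minimax missing information then lies between $\max_ip'_iV_t^{(i)}$ and $\sum_ip'_iV_t^{(i)}$, since P-2 may always play as if the grade were $i$. So Theorem 1 can be applied to each grade of P-1 separately.

### 2.3. Sharpness of the rates.

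**Theorem 2.** *For all $r\ge2$ and $k\ge1$ there are two games satisfying A1–A3, each with two grades, finite $S$, $r$ actions of P-1 and $k+1$ modes, that fall under case (ii) of Theorem 1. In the first, $V_t\ge C^{-1}t^{-1/D}$. In the second, $V_t\le Ct^{-k}$.*

The two examples below prove the theorem. In both, $G=\{1,2\}$, $\ell$ is the identity, $M=\{0,\dots,k\}$ and $c_0=k$. Mode $0$ is absorbing and uninformative, so $U_n(0,w)=h(w)$.

**Example 1.** This is a variant of the Purgatory games of [10] in which a correct guess is masked by noise. An action used by P-2 with probability $y$ then creates a risk of order $y$ but evidence of order only $y^2$, as in covert communication [3].

Let $A=B_1=B_2=\{1,\dots,r\}$. A state consists of a mode and a signal in $\{1,2\}$. In mode $i\ge1$ the rules are as follows.

| Actions | Next mode | Signal |
|---|---|---|
| $a>b$ | $0$ | uniform |
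| $a<b$ | $k$ | uniform |
| $a=b<r$, or $a=b=r$ and $i=1$ | $k$ | $\theta$ |
| $a=b=r$ and $i\ge2$ | $i-1$ | uniform |

The family of all positions except $(0,G)$ has no trap of type 1. To see this, take the smallest mode of $Z$ and any $y$, and let $a$ be the smallest action used by either grade. It is safe against $y$. Either the two laws of the signal differ, or the next mode lies outside $Z$. So $y$ is not a witness. By Lemma 4, $V_\infty=0$.

For the lower bound fix $0<\zeta\le\frac1{16}$ and put $\gamma_0=1$. In mode $i\geq 1$ let both grades use the mixed action $y$ given by
$$y(r-1)=4\zeta\gamma_{i-1},\qquad y(a-1)=8\zeta\,y(a)^2\quad(2\le a<r),$$
with the remaining mass on $r$, and put $\gamma_i=2y(1)^2$. Inductively $\gamma_i\le1$ and $y(r)\ge\frac12$. Also $32\zeta^2\gamma_i=(32\zeta^2\gamma_{i-1})^q$, so
$$\gamma_k=(32\zeta^2)^{D/2}.$$
Put $v_n(k)=1-n\gamma_k$ and $v_n(i)=v_n(k)-\gamma_i$ for $1\le i<k$. We show that, as long as $n\gamma_k\le\frac14$,
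$$U_n(i,w)\ge\zeta\big[v_n(i)\sqrt{w_1w_2}-|w|/4\big]\qquad(1\le i\le k).\tag{12}$$
This is trivial unless $\sqrt{w_1w_2}>|w|/4$. In that case $h(w)\ge2w_1w_2/|w|\ge\frac12\sqrt{w_1w_2}$, which gives (12) for $n=0$.

Assume (12) for $n$, take such a $w$, and write $v=v_n(k)$. For an action $a$ let $x=\sum_{b<a}y(b)\le\frac12$ be the probability of moving to mode $0$. If $a<r$, the remaining outcomes have affinity
$$\sqrt{(1-x)^2-y(a)^2}\ge1-x-2y(a)^2.$$
Put $L_a=2y(a)^2$ for $a<r$, and $L_r=\gamma_{i-1}$. Applying (12) to the outcomes outside mode $0$, we obtain for every $a$
$$P^{a,y}U_n(i,w)\ge\zeta\Big[\Big(\frac x{2\zeta}+v-x-L_a\Big)\sqrt{w_1w_2}-\frac{|w|}4\Big].$$
For $a\ge2$ we have $x/(2\zeta)-x\ge y(a-1)/(4\zeta)=L_a$. For $a=1$ we have $x=0$ and $L_1=\gamma_i$. So the coefficient of $\sqrt{w_1w_2}$ is always at least $v-\gamma_i\ge v_{n+1}(i)$. This proves (12).

Hence $U_t(k,1_G)\ge\zeta/4$ whenever $t\,(32\zeta^2)^{D/2}\le\frac14$. Taking $\zeta$ to be a small multiple of $t^{-1/D}$ gives $V_t\ge C^{-1}t^{-1/D}$.

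**Example 2.** We join $k$ copies of the hide-or-run game described in [1]. Both players have the actions $1$ and $2$. If $r>2$, P-1's further actions are copies of $2$. In mode $i\ge1$, the grade is announced if $a=b$, nothing happens if $a<b$, and the mode falls to $i-1$ with no signal if $a>b$.

The pair $(\{0\},G)$ is a trap of type 2. Once $(i-1,G)$ is removed, action $2$ is unsafe at $(i,G)$, and playing $b=2$ in both grades is a witness for $\{i\}$. So $(k,G)\notin\mathcal F_2$.

On entering a mode, let P-1 choose one of the next $n$ periods uniformly, play $1$ before it, and play $2$ in it. Within these $n$ periods the grade is announced, unless P-2's first use of $1$ falls in the chosen period. That event has probability at most $1/n$. Therefore $V_{kn}\le n^{-k}\log2$. ∎

### 2.4. A necessary and sufficient condition under which one strategy obtains the full information.

When $V_\infty=0$, P-1 may still have to choose his strategy according to the accuracy he wants. We now ask for one strategy under which $H_\infty=0$ against every $\sigma$. Here the pairwise affinities of Kai's theorem are the relevant ones.

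At a position $(c,K)$ and for an action $a$, let $K(s)$ be the set of $j\in K$ with $f_j(s\mid c,a,b)>0$ for some $b\in B_j$. Call $(Z,K)$, where $\emptyset\ne Z\subset M_K$, a *trap of type 3* if there are $i,j\in K$ with different labels such that each $c\in Z$ has a witness $y$ satisfying
$$\int_{\kappa(s)\in Z,\ K(s)=K}\sqrt{f_i(s)f_j(s)}\,d\mu=1\qquad\text{for every safe }a.$$
Let $\mathcal F_3$ be the result of eliminating these traps. Along a history, let $c_t$ be the current mode, let $K_0$ be the initial set of grades, and put $K_t=K_{t-1}(s_t)$. The strategy in the next theorem is of the kind used for almost sure reachability in [1], [4].

**Theorem 3.** *Assume A1–A3. P-1 has a strategy $\delta$ with $H_\infty(\delta,\sigma)=0$ for every $\sigma$ if and only if $(c_0,G)\in\mathcal F_3$. In that case the strategy $\delta^*$ that plays uniformly on the actions safe at $(c_t,K_t)$ with respect to $\mathcal F_3$ satisfies $\sup_\sigma H_t(\delta^*,\sigma)\le Ce^{-t/C}$.*

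*Proof. Sufficiency.* Every position $(c,K)$ of $\mathcal F_3$ has a safe action, since otherwise $(\{c\},K)$ would be a trap. So $\delta^*$ is defined and almost surely keeps the position in $\mathcal F_3$.

Fix $i,j$ with different labels. On the positions $(c,K)\in\mathcal F_3$ with $i,j\in K$, put $z_0=1$ and
$$z_{n+1}(c,K)=\max_y\ \operatorname*{average}_{a\text{ safe}}\int z_n(\kappa(s),K(s))\sqrt{f_if_j}\,d\mu.$$
Put $z_n=0$ elsewhere. The sequence is nonincreasing. Under $\delta^*$ and any $\sigma$, the affinity between the laws of $\xi_t$ in grades $i$ and $j$ is at most $z_t(c_0,G)$.

Suppose the set $\{z_n=1\}$ is nonempty. Take a minimal $K$ occurring in it, and put $Z=\{c:z_n(c,K)=1\}$. If $z_{n+1}(c,K)=1$ for all $c\in Z$, then the maximizing points $y$ make $(Z,K)$ a trap of type 3, which is impossible. So the set $\{z_n=1\}$ shrinks strictly until it is empty. Hence $\vartheta=\max z_N<1$ for some $N$. The recursion is monotone and homogeneous, so $z_{lN}\le\vartheta^l$. Now apply (1) and (2).

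*Necessity.* Call $(c,K)$ *lost* if P-2 has a countable set of strategies such that every $\delta$ has $H_\infty>0$ against one of them, starting from mode $c$ and $w_0=1_K$. Since $h$ is monotone and homogeneous, the same set works for every $w_0$ whose support contains $K$.

Suppose that all positions outside the current family $\mathcal F$ are lost, that $(Z,K)$ is a trap for the pair $i,j$, and that $c\in Z$. It suffices to show that $(c,K)$ is lost. We take the following countable set of strategies:

* the strategy $\sigma^0$ that plays the witness whenever the mode is in $Z$;
* for each $n$, and each $\sigma'$ in the countable set of some position outside $\mathcal F$, the strategy that plays $\bar y$ for $n$ periods and then follows $\sigma'$.

Fix $\delta$. While $\bar y$ is played, the support of $w_n$ is $K_n$. Suppose that for some $n$ the histories with $(c_n,K_n)\notin\mathcal F$ have positive $\nu_\delta$-measure. By countability, a single $\sigma'$ gives $H_\infty>0$ against the continuation of $\delta$ on a subset of positive measure. By (1), the corresponding strategy gives $H_\infty>0$ against $\delta$.

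Otherwise $\delta$ uses only safe actions, $\nu_\delta$-almost everywhere. Under $\sigma^0$, induction on $n$ then shows that the coordinates $i$ and $j$ of $w_n$ are equal almost everywhere, and vanish unless $c_n\in Z$ and $K_n=K$. Thus $H_n(\delta,\sigma^0)\ge h(1_{\{i,j\}})>0$ for all $n$. ∎

By Lemma 2(b), this proof also gives $\mathcal F_3\subset\mathcal F_2$. The inclusion can be strict.

**Example 3.** Let $G=\{1,2,3\}$, let $\ell$ be the identity, and let $B_j=G\setminus\{j\}$ and $A=\{0,1,2,3\}$. The game starts in mode $1$, and mode $0$ is absorbing and uninformative. Action $0$ keeps the mode. It shows $b$ with probability $\frac12$, and a uniform element of $G$ otherwise. An action $i\in G$ leads to mode $0$. It shows $\theta$ if $\theta\ne i$, and a uniform element of $G\setminus\{i\}$ if $\theta=i$.

Consider the family of the settled positions and all $(1,K)$. If $|K|=2$, the action $i\in G\setminus K$ is safe and has affinity $0$. If $K=G$, only action $0$ is safe. Its affinity is less than $1$ for every $y$, because no mixed action is feasible for all three grades. So there is no trap of type 2, and $V_t$ decays exponentially. On the other hand, grades $1$ and $2$ can both play $b=3$, so $(\{1\},G)$ is a trap of type 3. No single strategy obtains the full information.

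**Remark.** The corollary to Theorem 2 of [12] assumes that P-2's actions are observed and that all one-step pairwise affinities are uniformly less than $1$. Under A1–A3 this implies that the family of all positions has no trap of any type, so none of the three eliminations removes anything.

### 2.5. Checking the conditions when the state space is finite.

**Theorem 4.** *Assume A1–A3, and let $S$ be finite with rational transition probabilities. For $i=1,2,3$, whether $(c_0,G)\in\mathcal F_i$ can be decided in time $2^m$ times a polynomial in the size of the game. Each of the three problems is PSPACE-complete.*

*Proof.* Treat the sets $K$ in order of size. For an unsettled $K$, start from $M_K=\bigcap_{j\in K}M_{K\setminus\{j\}}$ and remove traps. A witness for $Z$ is also a witness for any larger set. So a trap, if one exists, is found by starting from $Z=M_K$ and repeatedly discarding modes without a witness. For type 3 we do this for each pair of grades with different labels.

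For types 2 and 3, the existence of a witness is a linear feasibility problem. For type 1, construct $Y_0\supset Y_1\supset\cdots$ as in Lemma 3, finding a point $y^\circ$ of largest supports by linear programming. Every witness lies in every $Y_i$, because $a_i$ is safe against all of $Y_{i-1}$. Within $r+1$ rounds, either $y^\circ$ is a witness or the polytope is empty.

This proves the time bound. If the sets $M_J$, $J\subsetneq K$, are recomputed when needed, the recursion has depth at most $m$ and uses polynomial space.

For hardness, consider finitely many Markov decision processes with common states, actions and target. It is PSPACE-hard to decide whether one policy reaches the target in all of them with probability one [18]. The same is true of deciding whether this can be done with probability arbitrarily close to one [7]. Take two grades for each process, with a uniform prior. Give P-2 a single action, and announce the grade when the target is reached. Then $H_\infty$ lies between $\log2$ and $\log m$ times the probability of never reaching the target. This reduces the first problem to $\mathcal F_3$ and the second to $\mathcal F_1$. Finally, $\mathcal F_1=\mathcal F_2$ when P-2 has a single action. ∎

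## 3. n-person information games.

### 3.1. Definition.

Consider $n$ players with independent grades and with finite sets of grades and actions. Assume A2, and assume A3 with densities depending on all grades and all actions. A *group* of players, not containing P-$n$, seeks the grade $\theta_n$. As in [12], its members tell each other their grades. We also let them choose their actions jointly, and we fix their grades. The group may consist of one player.

We assume that the outsiders *collude*: they know each other's grades, see the states and the group's past actions, and may correlate their own actions. Let $V_t$ be the least conditional entropy of $\theta_n$ at time $t$ that the group can guarantee.

### 3.2. Cooperation against colluding outsiders.

Let $A$ be the set of joint actions of the group, and put $r=|A|$. Let $G$ be the set of the outsiders' grade profiles of positive probability, which we assume has at least two elements. Let $B_j$ be their set of joint actions in profile $j$, and let $\ell(j)$ be the grade of P-$n$ in that profile. Form $\mathcal F_1,\mathcal F_2,\mathcal F_3$ from these data.

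**Theorem 5.** *Under the assumptions of 3.1, $V_\infty=0$ if and only if $(c_0,G)\in\mathcal F_1$, and the three cases of Theorem 1 hold. The group has one strategy that obtains the full information on $\theta_n$ against all strategies of the outsiders if and only if $(c_0,G)\in\mathcal F_3$.*

*Proof.* The data satisfy A1–A3, with the group as P-1, the outsiders as P-2, and $\ell(\theta)=\theta_n$. Apply Theorems 1 and 3. ∎

Thus the exponents $k$ and $1/D$ do not depend on the number of outsiders. If the outsiders cannot collude, the sufficient conditions and the upper bounds remain valid, but we do not claim the converses.

## 4. Notes and remarks.

Kai's sufficient condition applies to arbitrary history-dependent laws and arbitrary action sets, for a fixed pair of strategies. Our conditions are necessary and sufficient against all strategies, but they use the finiteness and stationarity in A1–A3. Some such restriction is needed for the rates. For example, independent normal observations with growing variances can make the missing information tend to zero arbitrarily slowly.

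Theorems 1 and 2 give the slowest and the fastest power rate for given $r$ and $k$. They do not give the exact power for an individual game, and we do not know how much of the factor $(\log t)^3$ is needed.

We have considered only the information gained by one side. Kai also studies the zero-sum game whose payoff is the difference between the amounts gained by the two players. Optimal adaptive strategies for that game are not treated here.
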